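\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\xh}{\hat x}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Optimal Parallel-Beam Tomography\\ by a Row-Action Method with a Constant Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Row-action methods with total variation (TV) regularization often give good tomographic reconstructions after a few cycles. Their convergence theory predicts slow progress and calls for a diminishing step size. We analyze the reconstruction error of one such method, damped ART followed by TV denoising, with a \emph{constant} step size. The setting is planar parallel-beam tomography with $p$ equispaced views, detector bins of width at most $1/p$, Gaussian noise of normalized level $\eps$, and images with values in $[0,1]$ and bounded TV. For most orderings of the views, and with high probability, we show that the squared error falls geometrically, at a rate independent of the problem size, to $\eps^{2/3}+1/p$ up to logarithmic factors. Up to such factors, no method has a smaller worst-case error. A diminishing step size leads instead to the TV-regularized least-squares solution. In a noise-dominated regime, we show that the worst-case squared error of this solution, with the best regularization parameter, is $\eps^{8/13}$ up to logarithmic factors. In that regime the constant-step method is therefore polynomially more accurate, in the worst case, than the minimizer that it was designed to approximate.

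\bigskip
\noindent
\textbf{Keywords}\quad Row-action methods, total variation, minimax rates, tomographic imaging
\end{abstract}

\section{Introduction}

In tomographic imaging, an image $\xd$ must be recovered from $m$ noisy measurements
\begin{equation}\label{e-data}
  b = A\xd + \sigma\zeta, \qquad \zeta\sim\mathcal N(0,I_m),
\end{equation}
where each row of $A$ integrates the image along a ray. Row-action methods such as ART \cite{GBH} visit the rows one after another. To preserve edges, a sweep through the rows is commonly followed by a step that lowers the total variation \cite{ROF}. Examples are the method of Sidky and Pan \cite{SiP} and the superiorization method of Censor, Davidi, and Herman \cite{CDH}.

Andersen and Hansen \cite{AnH}, building on Bertsekas \cite{Ber}, derived schemes of this kind as incremental proximal methods for TV-regularized least squares. Their theory gives convergence for a diminishing step size, with an objective error of order $1/\sqrt\ell$ after $\ell$ cycles and a constant that grows with the problem size. Their experiments give good images in about ten cycles, provided that the parameters are well chosen, and they leave the choice of parameters open. Three questions arise. Why do so few cycles suffice? How should the parameters be set? And is accuracy lost by not solving the optimization problem?

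Later work addresses parts of these questions. For ART without a penalty, semi-convergence and fast initial convergence are studied in \cite{EHN,HaH}, and Maretzke \cite{Mar} relates a symmetric cycle to Tikhonov regularization. For general convex sums, sharper bounds for incremental and shuffled methods are given in, e.g., \cite{CaD,MKR}. These bounds measure progress towards the minimizer, not towards $\xd$. On the statistical side, del \'Alamo and Munk \cite{dAM}, extending Donoho \cite{Don}, found the minimax rate for bounded images of bounded variation. For the continuous planar Radon transform in white noise of level $\eps$, the optimal squared $L^2$ error is $\eps^{2/3}$ up to logarithms. They attain it with an estimator defined by multiscale constraints in place of a least-squares term. Upper bounds for TV-regularized least squares are known in Bregman distances \cite{BHK} and in the oversmoothing case \cite{MiH}. We know of no earlier result that gives the minimax rate, or a contraction factor independent of the problem size, for a row-action method with TV regularization.

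We answer the three questions for the parallel-beam model of Section~\ref{s-frame}, which has $p$ equispaced views and images with values in $[0,1]$. Let $\eps=\sigma/\sqrt m$. Our contribution has three parts.
\begin{enumerate}
\item[(i)] We give a constant step size and a regularization parameter that do not depend on the image. With these, and for most orderings of the views, damped ART with one exact TV denoising step per cycle reaches the squared error $\eps^{2/3}+1/p$, up to a logarithm, in $O(\log p)$ cycles. With high probability the bound then holds for all later cycles, so no stopping rule is needed (Theorem~\ref{t-main}).
\item[(ii)] Up to logarithms, this error is minimax optimal over a TV ball, for every noise level and every number of views (Theorem~\ref{t-minimax}).
\item[(iii)] When $\eps$ is small and the sampling is fine enough for noise to dominate (Assumption~\ref{a-regime}), the optimally tuned TV-regularized least-squares solution has worst-case squared error $\eps^{8/13}$, up to logarithms (Theorem~\ref{t-ls}).
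\end{enumerate}
Since $8/13<2/3$, driving the step size to zero in this regime destroys the optimal rate.

Section~\ref{s-frame} describes the model and the method. Section~\ref{s-const} treats constant step sizes, Section~\ref{s-dim} treats diminishing step sizes, and Section~\ref{s-conc} concludes. The longer proofs are in the appendices.

\textit{Notation.}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the $L^2$ or Euclidean norm and inner product, and $\|v\|_Q$ for the norm in $L^2(Q)$. The relation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. We let $\Lambda=(-\Delta)^{1/2}$ on $\reals^2$ and $\|v\|_{\pm1/2}=\|\Lambda^{\pm1/2}v\|$. Further, $\delta_yv=v(\cdot+y)-v$, $\soft(a,\alpha)=\mathrm{sgn}(a)(|a|-\alpha)_+$, and $\varrho_s$ is a standard radial mollifier supported in the disc of radius $s$. Standard facts on functions of bounded variation can be found in \cite{AFP}.

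\section{The Reconstruction Framework}\label{s-frame}

\subsection{The Parallel-Beam Model}

Images are functions in $L^2(\Omega)$, $\Omega=(-\frac12,\frac12)^2$, extended by zero. Their total variation is $\TV(x)=|Dx|(\reals^2)$. The constraint set and the test class are
\[
  \mathcal C=\{x\in L^2(\Omega)\mid 0\le x\le1\},\qquad
  \mathcal X=\{x\in\mathcal C\mid \TV(x)\le4\}.
\]
There are $p\ge2$ views $\theta_j=(\cos\frac{\pi j}p,\sin\frac{\pi j}p)$. The detector $[-1,1]$ is divided into $2q$ bins $I_k$ of width $1/q$, where $q\ge p$. Each measurement is the average of the Radon transform $R_jx$ in view $j$ over one bin. Thus the rows of $A$ are
\[
  a_{jk}=q\cdot 1_{\{z\in\Omega\,\mid\, z\cdot\theta_j\in I_k\}},
\]
and we set
\[
  m=2pq,\qquad \eps=\sigma/\sqrt m,\qquad L=\log m .
\]
Noise-free data, $\sigma=0$, are allowed. Let $A_j,b_j,\zeta_j$ be the blocks that belong to view $j$, and define
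\[
  H_j=\tfrac1mA_j^*A_j,\qquad n_j=\tfrac\sigma mA_j^*\zeta_j,\qquad H=\sum_jH_j,\qquad n=\sum_jn_j .
\]
The rows within a view are orthogonal, and $\|a_{jk}\|^2\le\sqrt2\,q$. Hence
\begin{equation}\label{e-basic}
  0\preceq H_j\preceq p^{-1}I,\qquad \mathrm{Var}\,\ip{n_j}v=\eps^2\ip{H_jv}v .
\end{equation}

\begin{lemma}\label{l-geom}
For $u,v\in L^2(\Omega)$ we have $|\ip{Hu}v-\ip{\Lambda^{-1}u}v|\lesssim\|u\|\|v\|/p$.
\end{lemma}
\begin{proof}
By symmetry and density it suffices to take $u=v$ smooth. For a weight $0\le w\le1$, let $G(\varphi)=\int_\reals w(|s|)\,|\hat v(s\cos\varphi,s\sin\varphi)|^2ds$. Then $\int_0^\pi|G'|\le2\int|\hat v||\nabla\hat v|\,d\xi\lesssim\|v\|^2$, and so
\begin{equation}\label{e-quad}
  \frac1p\sum_jG(\pi j/p)=\frac1\pi\int w(|\xi|)\frac{|\hat v(\xi)|^2}{|\xi|}\,d\xi+O(\|v\|^2/p).
\end{equation}
Let $\Pi$ denote averaging over the bins. Then
\[
  \ip{Hv}v=\frac1{2p}\sum_j\bigl(\|R_jv\|^2-\|(I-\Pi)R_jv\|^2\bigr).
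\]
By the Fourier slice theorem and \eqref{e-quad} with $w=1$, the first terms contribute $\|v\|_{-1/2}^2+O(\|v\|^2/p)$. For the second terms, use $\|(I-\Pi)g\|^2\le q\int_0^{1/q}\|\delta_yg\|^2dy\lesssim\int\min(1,s^2/q^2)|\hat g(s)|^2ds$. This weight is at most $|s|/p$, so by \eqref{e-quad} they contribute $O(\|v\|^2/p)$.
\end{proof}

\subsection{Damped ART with Total Variation Regularization}

With $f_j(x)=\frac1{2m}\|A_jx-b_j\|^2$ and $\lambda>0$, the regularized least-squares problem is
\begin{equation}\label{e-ls}
  \begin{array}{ll}
    \mbox{minimize} & F(x)\equiv\sum_{j=1}^pf_j(x)+\lambda\TV(x)\\[1mm]
    \mbox{subject to} & x\in\mathcal C .
  \end{array}
\end{equation}
Minimizers exist because TV-bounded subsets of $\mathcal C$ are relatively compact in $L^2$. Fix an ordering $\pi$ of the views and let $x_0=0$. One cycle with step size $t$ starts from $y_0=x_\ell$ and computes
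\begin{subequations}\label{e-alg}
\begin{align}
  y_k&=\prox_{tf_{\pi(k)}}(y_{k-1}),\qquad k=1,\dots,p,\label{e-sweep}\\
  x_{\ell+1}&=\argmin_{x\in\mathcal C}\bigl\{t\lambda\TV(x)+\tfrac12\|x-y_p\|^2\bigr\}.\label{e-denoise}
\end{align}
\end{subequations}
Here $\prox_f(y)=\argmin_x\{f(x)+\frac12\|x-y\|^2\}$. By orthogonality of the rows in a view, \eqref{e-sweep} amounts to applying the damped ART update
\[
  y\leftarrow y-\frac{\ip{a_{jk}}y-b_{jk}}{\|a_{jk}\|^2+m/t}\,a_{jk}
\]
once to every row. Thus \eqref{e-alg} is the method of \cite[\S5.1]{AnH} with one denoising step per cycle and no relaxation, except that we impose the constraint only in the denoising step.

\section{The Method with a Constant Step Size}\label{s-const}

\subsection{Convergence Results}

Let $S_k=(I+tH_{\pi(k)})^{-1}$. Then $y_k-\xd=S_k(y_{k-1}-\xd+tn_{\pi(k)})$, and hence
\begin{equation}\label{e-split}
  y_p-\xd=T(x_\ell-\xd)+\nu,\qquad T=S_p\cdots S_1,\qquad \nu=t\sum_{k=1}^pS_p\cdots S_k\,n_{\pi(k)} .
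\end{equation}
The operator $T$ has norm one, since $A$ has a null space. The first proposition shows that $T$ nevertheless contracts every bounded error whose total variation is not too large. The step size may be almost as large as $p$, whereas the gradient method is stable only for $t\le2/\|H\|\asymp1$.

\begin{proposition}\label{p-sweep}
There are absolute constants $c_0,C>0$ and $c\in(0,\frac12]$ such that the following holds if $0<t\le c_0p/L$. For all but a fraction $1/m$ of the orderings,
\begin{equation}\label{e-contract}
  \|Te\|^2\le(1-c)\|e\|^2+C\,\TV(e)/t\qquad\text{for all $e\in L^2(\Omega)$ with $|e|\le1$.}
\end{equation}
\end{proposition}

The second proposition rests on the fact that the noise left by a damped sweep is dominated by white noise.

\begin{proposition}\label{p-noise}
For every ordering and every $t>0$, with probability at least $1-1/m$,
\[
  |\ip\nu v|\lesssim\eps\sqrt t\,L\,(1+\TV(v))\qquad\text{for all $v\in L^2(\Omega)$ with $|v|\le1$ and $\TV(v)<\infty$.}
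\]
\end{proposition}

Both are proved in Appendix~\ref{app-sweep}. They yield our main result.

\begin{theorem}\label{t-main}
There are absolute constants $c_0,c,\kappa,C>0$ with the following property. Let
\begin{equation}\label{e-param}
  0<t\le t^\star\equiv\min\bigl\{c_0p/L,\ (\eps L)^{-2/3}\bigr\},\qquad \lambda\ge\kappa/t^2 .
\end{equation}
Then for all but a fraction $1/m$ of the orderings, with probability at least $1-1/m$ over the noise, the iterates \eqref{e-alg} satisfy
\begin{equation}\label{e-main}
  \|x_\ell-\xd\|^2\le(1-c)^\ell+C\,t\lambda\,\bigl(1+\TV(\xd)\bigr)
\end{equation}
for all $\xd\in\mathcal C$ and all $\ell\ge0$. In particular, $t=t^\star$ and $\lambda=\kappa/t^2$ give
\begin{equation}\label{e-rate}
  \|x_\ell-\xd\|^2\lesssim(1-c)^\ell+\bigl(1+\TV(\xd)\bigr)\Bigl((\eps L)^{2/3}+\frac Lp\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu=t\lambda\ge\kappa/t$, $V=\TV(\xd)<\infty$, and $e_\ell=x_\ell-\xd$. The optimality condition for \eqref{e-denoise}, tested with $\xd$, and \eqref{e-split} give
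\[
  \|e_{\ell+1}\|^2+\mu\TV(x_{\ell+1})\le\ip{Te_\ell}{e_{\ell+1}}+\ip\nu{e_{\ell+1}}+\mu V .
\]
By \eqref{e-param}, $\eps\sqrt t\,L\le1/t\le\mu/\kappa$. For large $\kappa$, Proposition~\ref{p-noise} therefore gives $\ip\nu{e_{\ell+1}}\le\frac\mu2(1+\TV(e_{\ell+1}))$. We also have $\TV(x_{\ell+1})\ge\TV(e_{\ell+1})-V$ and $2\ip{Te_\ell}{e_{\ell+1}}\le\|Te_\ell\|^2+\|e_{\ell+1}\|^2$. Hence $\Psi_\ell=\|e_\ell\|^2+\mu\TV(e_\ell)$ satisfies
\[
  \Psi_{\ell+1}\le\|Te_\ell\|^2+\mu(1+4V).
\]
For large $\kappa$, Proposition~\ref{p-sweep} gives $\|Te_\ell\|^2\le(1-c)\|e_\ell\|^2+\frac\mu2\TV(e_\ell)\le(1-c)\Psi_\ell$. Since $\Psi_0\le1+\mu V$, summing the geometric series proves \eqref{e-main}.
\end{proof}

\begin{remark}
The sweep reduces the part of the error at frequencies below $t$, and the denoising step controls the total variation, which bounds the rest. This is why the factor $1-c$ does not depend on $p$, $q$, or $\sigma$. The parameters in \eqref{e-rate} require no knowledge of $\TV(\xd)$.
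\end{remark}

\subsection{Optimality}

The squared error never exceeds one. For a good ordering and $\ell\ge C\log p$, the bound \eqref{e-rate} therefore gives $\sup_{\xd\in\mathcal X}\EE\|x_\ell-\xd\|^2\lesssim(\eps L)^{2/3}+L/p$. Only the logarithms can be improved.

\begin{theorem}\label{t-minimax}
For all $q\ge p\ge2$ and $\sigma\ge0$, every estimator $\tilde x=\tilde x(b)$ satisfies
\[
  \sup_{\xd\in\mathcal X}\EE\|\tilde x-\xd\|^2\gtrsim\min\{1,\eps^{2/3}\}+\frac1{p\log^4p}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app-minimax}. The first term is the discrete counterpart of the lower bound in \cite{dAM}.
\end{proof}

\section{The Method with a Diminishing Step Size}\label{s-dim}

We first record, by the standard argument (cf.\ \cite{Ber}), what happens when the step size tends to zero.

\begin{proposition}\label{p-dim}
Fix $\lambda>0$, and use the step size $t_\ell$ in cycle $\ell$, where $\sum t_\ell=\infty$ and $\sum t_\ell^2<\infty$. Then $x_\ell$ converges in $L^2$ to a minimizer of \eqref{e-ls}.
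\end{proposition}
\begin{proof}
Let $f=\sum f_j$, let $\xh$ be a minimizer, and let $\ell$ be so large that $t_\ell\le1$. We have $y_p=x_\ell-t_\ell\nabla f(x_\ell)+O(t_\ell^2)$, with a constant that depends on $A$ and $b$. Since $\|H\|\le1$, we also have $\ip{\nabla f(x_\ell)}{x_{\ell+1}-\xh}\ge f(x_{\ell+1})-f(\xh)-\frac12\|x_{\ell+1}-x_\ell\|^2$. The optimality condition for \eqref{e-denoise} then gives
\[
  \|x_{\ell+1}-\xh\|^2\le\|x_\ell-\xh\|^2-2t_\ell\bigl(F(x_{\ell+1})-F(\xh)\bigr)+O(t_\ell^2).
\]
So $\|x_\ell-\xh\|$ converges for every minimizer $\xh$, and $\liminf F(x_\ell)=F(\xh)$. By compactness and lower semicontinuity, a subsequence converges to a minimizer. Hence the whole sequence does.
\end{proof}

We now determine the accuracy of this limit when noise, and not sampling, limits the resolution.

\begin{assumption}\label{a-regime}
The noise level $\eps>0$ is below a sufficiently small absolute constant, and $\eps^{-2/3}\le p\le q\le\eps^{-3/2}$.
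\end{assumption}

\begin{theorem}\label{t-ls}
Under Assumption~\ref{a-regime}, the following hold.
\begin{enumerate}
\item[(a)] There is an image $\xd\in\mathcal X$, depending only on $\eps$, such that with probability at least $1-2/m$, every minimizer $\xh$ of \eqref{e-ls}, for every $\lambda>0$, satisfies
\[ \|\xh-\xd\|^2\gtrsim\eps^{8/13}. \]
\item[(b)] There is a $\lambda\asymp\eps^{16/13}$ such that with probability at least $1-1/m$, for every $\xd\in\mathcal X$, every minimizer $\xh$ of \eqref{e-ls} satisfies
\[ \|\xh-\xd\|^2\lesssim\eps^{8/13}L^{40}. \]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-ls}.
\end{proof}

Part (a) holds for all $\lambda$ at once, so it also covers a $\lambda$ chosen with knowledge of the data and of $\xd$. As an example, fix $\sigma>0$ and let $q=p\to\infty$. Up to logarithms, the worst-case squared error over $\mathcal X$ is then $m^{-1/3}$ after $O(\log m)$ cycles with a constant step size. In the limit of Proposition~\ref{p-dim} it is $m^{-4/13}$ at best.

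\begin{remark}
The following heuristic explains the exponent. In \eqref{e-ls}, the penalty erases full-contrast details finer than $\lambda^{1/2}$, which costs a squared error of $\lambda^{1/2}$. It removes the backprojected noise only at scales below $h=\lambda^2/\eps^2$, and the noise at coarser scales costs $\eps^2/h^3=\eps^8/\lambda^6$. The two terms balance at $\lambda=\eps^{16/13}$. In \eqref{e-alg}, the denoising step sees noise that is at most white, and one threshold removes it at all scales.
\end{remark}

\section{Conclusions}\label{s-conc}

In the planar parallel-beam model, damped ART with TV denoising and a constant step size is a nearly minimax estimator for bounded images of bounded variation, and it needs only logarithmically many cycles. Under Assumption~\ref{a-regime}, its worst-case error is of smaller order than that of the solution of the underlying optimization problem.

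The results have limits. They concern worst-case errors for continuum images, and the denoising step is solved exactly. Theorem~\ref{t-main} covers most orderings but makes no claim about any particular one, such as the consecutive ordering. We have not optimized the constants, and the gap between the exponents $2/3$ and $8/13$ is small. How much of it is visible at practical problem sizes is a question for numerical study.

\appendix

\section{Proofs of Propositions~\ref{p-sweep} and~\ref{p-noise}}\label{app-sweep}

Both proofs use the following inequality, which is obtained by expanding $\|(I+tH_{\pi(k)})v'\|^2$:
\begin{equation}\label{e-energy}
  \|v\|^2-\|v'\|^2\ge2t\ip{H_{\pi(k)}v'}{v'}\qquad\text{if } v'=S_kv .
\end{equation}
An inequality of this type also underlies the robustness theory of LMS filters \cite{HSK}.

\subsection{Proof of Proposition~\ref{p-sweep}}

If $t\le1$, then \eqref{e-contract} follows from $\|Te\|^2\le\|e\|^2\le\|e\|_{L^1}\le\TV(e)$. So let $t>1$. For small $c_0$ we then have $p\ge8$ and $t\le p$. Draw $\pi$ uniformly at random, let $\EE_{k-1}$ denote expectation given $\pi(1),\dots,\pi(k-1)$, and put
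\[
  N=\lfloor p/8\rfloor,\qquad T_k=S_k\cdots S_1,\qquad T_0=I,\qquad \Phi=I-\tfrac tpH .
\]
All sums below run over $k=1,\dots,N$.

\emph{Concentration.} For adapted symmetric $d\times d$ matrices $Y_k$, repeated use of \cite[Corollary~1.5]{Tro} gives $\EE\,\mathrm{tr}\exp\sum(Y_k-\log\EE_{k-1}e^{Y_k})\le d$. Let $X_k$ be adapted with $0\preceq X_k\preceq p^{-1}I$, and take $Y_k=\pm pX_k$. We have $\log M\preceq M-I$, and on $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. By Markov's inequality, each of the relations
\begin{equation}\label{e-chernoff}
  \sum X_k\preceq2\sum\EE_{k-1}X_k+\frac upI,\qquad
  \sum\EE_{k-1}X_k\preceq2\sum X_k+\frac{2u}pI
\end{equation}
fails with probability at most $de^{-u}$. We use \eqref{e-chernoff} three times, for operators that act on the span of the rows and vanish on its complement. Thus $d\le m$, and with $u=\log(3m^2)\lesssim L$ the total failure probability is at most $1/m$.

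For $k\le N$ we have $\EE_{k-1}H_{\pi(k)}=(p-k+1)^{-1}\sum_{i=k}^pH_{\pi(i)}\preceq2H/p$. The first relation with $X_k=H_{\pi(k)}$ gives $\sum H_{\pi(k)}\preceq H/2+(u/p)I$. Consequently
\[
  \EE_{k-1}H_{\pi(k)}\succeq\frac H{2p}-\frac u{p^2}I\qquad(k\le N).
\]
Write $e_k=T_ke$ and $\phi_k=\Phi^ke$. The second relation with $X_k=T_{k-1}^*H_{\pi(k)}T_{k-1}$ now gives, for all $e$,
\begin{equation}\label{e-c2}
  \frac tp\sum\ip{He_{k-1}}{e_{k-1}}\lesssim t\sum\ip{H_{\pi(k)}e_{k-1}}{e_{k-1}}+c_0\|e\|^2 .
\end{equation}
Finally, $\frac tp\sum\Phi^{k-1}H\Phi^{k-1}\preceq I$ by the geometric series, and the same holds with $\Phi^k$ in place of $\Phi^{k-1}$. The first relation with $X_k=\Phi^kH_{\pi(k)}\Phi^k$ therefore gives, for all $e$,
\begin{equation}\label{e-c3}
  t\sum\ip{H_{\pi(k)}\phi_k}{\phi_k}\lesssim\|e\|^2 .
\end{equation}
The implied constants do not depend on $c_0\le1$.

\emph{Comparison with the averaged iteration.} Let $\mathcal D=\|e\|^2-\|Te\|^2$. By \eqref{e-energy}, $t\sum\ip{H_{\pi(k)}e_k}{e_k}\le\mathcal D/2$. Since $e_{k-1}=(I+tH_{\pi(k)})e_k$ and $tH_{\pi(k)}\preceq I$, the first term on the right of \eqref{e-c2} is at most $2\mathcal D$. Telescoping gives
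\[
  \|e\|^2-\ip{e_N}{\phi_N}=\frac tp\sum\ip{He_{k-1}}{\phi_{k-1}}+t\sum\ip{H_{\pi(k)}e_k}{\phi_k}.
\]
By the Cauchy--Schwarz inequality, \eqref{e-c2}, and \eqref{e-c3}, the right-hand side is $\lesssim(\mathcal D+c_0\|e\|^2)^{1/2}\|e\|$. Also $\ip{e_N}{\phi_N}\le\|e\|\|\phi_N\|$. For small $c_0$ it follows that
\begin{equation}\label{e-obs}
  \|e\|^2\lesssim\mathcal D+\|\phi_N\|^2 .
\end{equation}

\emph{Frequency splitting.} We have $\|H\Phi^{4N}\|\lesssim p/(tN)\lesssim1/t$. Lemma~\ref{l-geom} then gives $\|\phi_{2N}\|_{-1/2}^2\lesssim\|e\|^2/t$. For $|e|\le1$ and $\omega>0$,
\[
  \int_{|\xi|>\omega}|\hat e|^2d\xi\lesssim\sup_{|y|\le1/\omega}\|\delta_ye\|^2\lesssim\TV(e)/\omega .
\]
Splitting the inner product at frequency $\omega$, we obtain
\[
  \|\phi_N\|^2=\ip{\phi_{2N}}e\lesssim(\omega/t)^{1/2}\|e\|^2+\|e\|\,(\TV(e)/\omega)^{1/2}.
\]
Insert this in \eqref{e-obs}, and let $\omega/t$ be a small constant. The result is $\|e\|^2\lesssim\mathcal D+\TV(e)/t$, which is \eqref{e-contract}. \qed

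\subsection{Proof of Proposition~\ref{p-noise}}

Let $\beta=\eps\sqrt t$, $v_{p+1}=v$, and $v_k=S_kv_{k+1}$. The $n_j$ are independent, so \eqref{e-basic} and \eqref{e-energy} give
\[
  \mathrm{Var}\,\ip\nu v=\eps^2t^2\sum_{k=1}^p\ip{H_{\pi(k)}v_k}{v_k}\le\beta^2\|v\|^2 .
\]
The rest is a continuum version of the white-noise estimate of H\"utter and Rigollet \cite{HuR}. The Gaussian vector $\nu$ lies in the span of the rows. Hence $\EE\|\nu\|^2\le m\beta^2$, and $\|\nu\|\le2m\beta$ with probability at least $1-1/(4m)$.

Let $s=m^{-2}$, $g=\varrho_s*\frac z{2\pi|z|^2}$, and $Y=g*\nu$. Then $\dv Y=\varrho_s*\nu$, $|g(z)|\lesssim(s+|z|)^{-1}$, and $|\nabla g|\lesssim s^{-2}$. At each point of $\overline\Omega$, the components of $Y$ are centered Gaussians with variance $\lesssim\beta^2L$. On the event above, $Y$ has Lipschitz constant $\lesssim m^5\beta$. A union bound over a grid of mesh $m^{-5}$ gives $\sup_{\overline\Omega}|Y|\lesssim\beta L$, with total failure probability at most $1/m$. Finally,
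\[
  \ip\nu v=-\int Y\cdot Dv+\ip\nu{v-\varrho_s*v},
\]
and $\|v-\varrho_s*v\|^2\le2s\TV(v)$ when $|v|\le1$. \qed

\section{Proof of Theorem~\ref{t-minimax}}\label{app-minimax}

It suffices to prove the bound for each of the two terms separately.

\emph{Noise.} Let $\eps>0$ and $h=\min\{\eps^{2/3},1/4\}$. Take $J=\lfloor1/(4h)\rfloor$ disjoint squares $Q_i\subset\Omega$ of side $h$. The images $\frac121_\Omega+\frac12\sum\omega_i1_{Q_i}$ with $\omega\in\{0,1\}^J$ belong to $\mathcal X$. If two such images differ in one $\omega_i$, their data distributions have Kullback--Leibler divergence $\ip{H1_{Q_i}}{1_{Q_i}}/(8\eps^2)\le h^3/(8\eps^2)\le1/8$. Assouad's lemma \cite[Theorem~2.12]{Tsy} gives a risk $\gtrsim Jh^2\gtrsim h$.

\emph{Views.} We construct $f\in L^2(\Omega)$ with $Af=0$, $|f|\le\frac12$, $\TV(f)\le2$, and $\|f\|^2\gtrsim1/(p\log^4p)$. The images $\frac121_\Omega\pm f\in\mathcal X$ then give the same data, which proves the claim.

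Rotate the coordinates by $\pi/(2p)$, so that the second coordinate of every $\theta_j$ has modulus at least $1/p$. For an integer $N\ge1$, let $N'=8(N+7)$ and $k=N'p$. Let $\beta$ be the $(N+7)$-fold convolution of the uniform density on $[-1/N',1/N']$, and define
\[
  g=2^{-N}\sum_{l=0}^N(-1)^l\binom Nl1_{[l,l+1]},\qquad f_0(z)=\frac{g(kz_1)\beta(z_2)}{4N'} .
\]
Then $f_0$ is supported in $\{|z|\le\frac14\}$, $|f_0|\le\frac18$, $\TV(f_0)\le1$, and $\|f_0\|^2\gtrsim1/(pN^4)$. We have $|\hat g(s)|\le|s/2|^N$ and $|\hat\beta(s)|\le\min(1,N'/|s|)^{N+7}$. Therefore $|\hat f_0(s\theta_j)|\le2^{-N}\min(1,k/|s|)^7$, and the slice theorem gives $\|R_jf_0\|_{C^5}\lesssim2^{-N}k^6$.

It remains to remove these small projections. On the disc $B=\{|z|<\frac12\}$, let $u_{dj}(z)=2\pi^{-1/2}U_d(2z\cdot\theta_j)$, where $U_d$ is the Chebyshev polynomial of the second kind. By \cite{LoS}, these functions are orthogonal in $L^2(B)$ for different $d$, and
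\[
  \ip{u_{dj}}{u_{dj'}}=\frac1{d+1}\sum_{l=0}^de^{i(d-2l)\pi(j-j')/p}.
\]
The eigenvalues of this $p\times p$ matrix are $p/(d+1)$ times the number of $l\in\{0,\dots,d\}$ in a residue class modulo $p$. So the nonzero ones are at least $\frac12$. Moreover, $\ip{f_0}{u_{dj}}$ is a constant multiple of $\int_0^\pi R_jf_0(\frac12\cos\varphi)\sin((d+1)\varphi)\,d\varphi$. Five integrations by parts show that it is $O(2^{-N}k^6(d+1)^{-5})$.

Let $f_1$ be the orthogonal projection of $f_0$ on the closed span of all the $u_{dj}$. Since $\|u_{dj}\|_{C^1(B)}\lesssim(d+1)^3$, the last two facts give $\|f_1\|_{C^1(B)}\lesssim p\,2^{-N}k^6$. For $N=\lceil C\log p\rceil$ with $C$ large, $f=f_0-1_Bf_1$ satisfies the required bounds. It is orthogonal to every polynomial in $z\cdot\theta_j$, so $R_jf=0$ for all $j$. \qed

\section{Proof of Theorem~\ref{t-ls}}\label{app-ls}

Assumption~\ref{a-regime} is in force throughout, so $L\asymp\log(1/\eps)$. Let $\xh$ be a minimizer, $e=\xh-\xd$, and $U=\Lambda^{-1}e=\frac1{2\pi|z|}*e$. The function $U$ is continuous and tends to zero at infinity, and $\|\nabla U\|=\|e\|$. By Lemma~\ref{l-geom}, $\|He-U\|_\Omega\lesssim\|e\|/p$. The optimality condition for \eqref{e-ls} is
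\begin{equation}\label{e-vi}
  \ip{He-n}{x-\xh}+\lambda\bigl(\TV(x)-\TV(\xh)\bigr)\ge0\qquad\text{for all }x\in\mathcal C .
\end{equation}
If $\tau$ is nondecreasing and 1-Lipschitz with $\tau(0)=0$, the coarea formula gives
\begin{equation}\label{e-coarea}
  |Dv|=|D\tau(v)|+|D(v-\tau(v))| .
\end{equation}

\begin{lemma}\label{l-noise}
Let $\gamma=C\eps\sqrt L$ with $C$ large. There is a Lipschitz vector field $Z$ with $\dv Z=n$ in $\Omega$ such that, with probability at least $1-1/m$,
\begin{equation}\label{e-holder}
  |Z(z)-Z(z')|\le\gamma|z-z'|^{1/2}\quad(|z|,|z'|\le3),\qquad \|n\|_{L^\infty}\le\gamma\sqrt q .
\end{equation}
On this event, for all $0<\lambda\le2\gamma$ and $v\in L^2(\Omega)$,
\begin{equation}\label{e-n1}
  |\ip nv|\le\tfrac\lambda2\TV(v)+M_\lambda\|v\|_{L^1},\qquad M_\lambda=C'\gamma^2/\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Take $Z(z)=\frac\sigma{2p}\sum_j\theta_j\int_0^{z\cdot\theta_j}\sum_k\zeta_{jk}1_{I_k}(s)\,ds$. Then $\EE|Z(z)-Z(z')|^2\le\eps^2|z-z'|$. A union bound gives the first estimate in \eqref{e-holder} on a grid of mesh $1/m$. It also gives $\max|\zeta_{jk}|\lesssim\sqrt L$, so that $Z$ has Lipschitz constant $\lesssim\eps\sqrt{mL}$. This covers distances $\lesssim1/m$ and extends the estimate to all points. The function $n$ takes $O(m^2)$ values, each with variance at most $\eps^2q$, which gives the second estimate. For \eqref{e-n1}, let $s=(\lambda/2\gamma)^2$. On $\overline\Omega$ we have $|Z-\varrho_s*Z|\le\lambda/2$ and $|\dv(\varrho_s*Z)|\lesssim\gamma/\sqrt s$. Now integrate the part $\dv(Z-\varrho_s*Z)$ by parts.
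\end{proof}

\subsection{The Lower Bound}

Let $r=\eps^{8/13}$, and let $N$ be a large absolute integer. Choose $J=\lfloor1/(Nr)\rfloor$ disjoint squares of side $r$ in $\Omega$. Put $\xd=\frac12+\frac14\sin(2\pi Nz_1/r)$ on these squares and $\xd=\frac12$ in the rest of $\Omega$. Then $\TV(\xd)\le2+J(N+1)r\le4$. Suppose that \eqref{e-holder} holds and that $\|e\|^2\le c_1r$, where the constant $c_1\le1$ is chosen last. We derive a contradiction.

\emph{Step 1: $\lambda\lesssim r^2$.} We may assume $\lambda\ge r^2$. One of the $J$ squares $Q$ satisfies
\[
  \|e\|_Q^2+\|\nabla U\|_Q^2+p^2\|He-U\|_Q^2\le C\|e\|^2/J\le(r/N)^2,
\]
provided that $c_1$ is small. Let $0\le\chi\le1$ be a fixed smooth bump rescaled to $Q$. Put $a=\int\chi\xh/\int\chi$ and $v=\chi(a-\xh)$. Then $\xh+v\in\mathcal C$, $\int v=0$, and $\|v\|\le r$. With $X=\int\chi|D\xh|$ and $Y=\int|\nabla\chi||\xh-a|\lesssim r$, we have
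\[
  \TV(\xh+v)-\TV(\xh)\le Y-X,\qquad \TV(v)\le X+Y .
\]
Integration by parts, with $\|e\|_Q\le r/N$, gives
\[
  X\ge\int\chi\cos(2\pi Nz_1/r)\,D_1(\xh-\tfrac12)\ge cNr-Cr .
\]
Fix $N$ so that $X\ge\max\{4Y,r\}$. By \eqref{e-holder}, after subtracting from $Z$ its value at the center of $Q$, we get $|\ip nv|\le\gamma\sqrt r\,\TV(v)\le\frac\lambda5(X+Y)$. Here we used $\gamma\sqrt r=o(r^2)$. By the Poincar\'e inequality,
\[
  |\ip{He}v|\lesssim\bigl(r\|\nabla U\|_Q+\|He-U\|_Q\bigr)\|v\|\lesssim r^3 .
\]
Now \eqref{e-vi} yields $\lambda X/2\lesssim r^3$. So $\lambda\lesssim r^2$, with a constant independent of $c_1$.

\emph{Step 2: a direction aligned with the noise.} Let $K_1$ be a large constant, and let $h$ be a power of two with $K_1/p\le h\le\eps^{1/3}$. Divide $\Omega$ into squares $Q$ of side $h$. Let $\beta_Q$ be a fixed nonzero smooth bump, with mean zero and modulus at most one, rescaled to $Q$. By Lemma~\ref{l-geom},
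\[
  \mathrm{Var}\,\ip n{\beta_Q}\ge\eps^2(ch^3-Ch^2/p)\gtrsim\eps^2h^3 .
\]
So $\sum_Q|\ip n{\beta_Q}|$ has mean $\gtrsim\eps h^{-1/2}$. It is an $\eps$-Lipschitz function of $\zeta$, because $\|H\|\le1$. By Gaussian concentration it exceeds half its mean, except with probability $e^{-c/h}$. With probability at least $1-1/m$, there is therefore for every such $h$ a function $\phi=\sum\pm\beta_Q$ with
\begin{equation}\label{e-phi}
  \ip n\phi\ge c_2\eps h^{-1/2},\qquad|\phi|\le1,\qquad\TV(\phi)\lesssim1/h,\qquad|\ip{He}\phi|\lesssim h\|e\| .
\end{equation}
The last bound is again the Poincar\'e inequality. None of these constants depends on $K_1$.

\emph{Step 3: the noise is fitted.} Let $h$ be the least power of two with $h\ge K_1\max\{\lambda^2/\eps^2,1/p\}$. Fix $K_1$ so large that $\lambda\TV(\phi)\le\frac12c_2\eps h^{-1/2}$. By Step 1, $h\lesssim\eps^{6/13}$, so \eqref{e-phi} applies. Write the pointwise projection of $\xh+\phi/8$ on $[0,1]$ as $x=\xh+\phi/8-w$. By \eqref{e-coarea}, $\TV(x)+\TV(w)\le\TV(\xh)+\TV(\phi)/8$. Then \eqref{e-vi} gives
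\begin{equation}\label{e-fit}
  \tfrac12c_2\eps h^{-1/2}\le\ip{He}{\phi-8w}+8\bigl(\ip nw-\lambda\TV(w)\bigr).
\end{equation}
We have $|w|\le\frac18$. Since $\frac14\le\xd\le\frac34$ on $\Omega$, the function $w$ vanishes outside $\{|e|\ge\frac18\}$, a set of measure $\lesssim\eps^{8/13}$. By Lemma~\ref{l-noise} and $q/p\le\eps^{-5/6}$,
\[
  \ip nw-\lambda\TV(w)\le\min\{M_\lambda,\gamma\sqrt q\}\,\|w\|_{L^1}\lesssim\eps h^{-1/2}\,L\,\eps^{8/13-5/12}=o(\eps h^{-1/2}).
\]
Young's inequality gives $\|\Lambda^{-1}w\|_\Omega\lesssim\|w\|_{L^{8/7}}\lesssim\eps^{7/13}$, and hence $\|Hw\|\lesssim\eps^{7/13}$. So \eqref{e-fit} implies
\[
  \eps^{10/13}\lesssim\eps h^{-1/2}\lesssim\eps^{6/13}\|e\| .
\]
Thus $\|e\|^2\gtrsim r$, with a constant independent of $c_1$. For small $c_1$ this is a contradiction. \qed

\subsection{The Upper Bound}

The proof combines Stampacchia's truncation method with Nirenberg's method of translations. We work on the event \eqref{e-holder}. Choose powers of two $r_0\asymp\eps^{8/13}$ and $K\asymp L^2$, and let $\lambda=r_0^2$. Let $h$ be the largest power of two with $h\le\lambda/(2M_\lambda)$. Then
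\[
  h\asymp\lambda^2/\gamma^2\asymp\eps^{6/13}/L,\qquad \lambda/h^2\asymp K\sqrt{r_0}.
\]
Let $E=\|e\|^2$. We suppose that $E\ge K^{20}r_0$ and derive a contradiction. Note that then
\begin{equation}\label{e-absorb}
  \lambda+E/p\lesssim sE\qquad\text{for all }s\ge r_0/K^2 .
\end{equation}
We use the standard formula
\begin{equation}\label{e-dirichlet}
  \ip{\Lambda f}g=c_*\iint\frac{(f(z)-f(z'))(g(z)-g(z'))}{|z-z'|^3}\,dz\,dz',\qquad c_*>0 .
\end{equation}

\emph{Step 1: a truncation inequality.} Let $\tau$ be as in \eqref{e-coarea}, and let $0\le\eta\le1$ be continuous with $\nabla\eta\in L^2$. The function $x=\xh-\eta\tau(e)$ lies between $\xh$ and $\xd$, so $x\in\mathcal C$. Let $X=\int\eta|D\tau(e)|$ and $Y=\int|\nabla\eta||\tau(e)|$. By \eqref{e-coarea}, $\TV(x-\xd)\le\TV(e)-X+Y$. Hence $\TV(x)-\TV(\xh)\le8-X+Y$. Also $\TV(\eta\tau(e))\le X+Y$. From \eqref{e-vi} and \eqref{e-n1} we get
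\begin{equation}\label{e-trunc}
  \frac\lambda2X+\int\eta U\tau(e)\le M_\lambda\int\eta|\tau(e)|+C\bigl(\lambda Y+\lambda+E/p\bigr).
\end{equation}

\emph{Step 2: three consequences.} Let $r_0/K^2\le s\le h$, and define $W_s=\soft(U,2\lambda/s)$ and $u_s=\soft(e,\lambda/s^2)$. For a bounded set $G$, let $G^s$ be its $s$-neighborhood. We claim that
\begin{align}
  \|W_s\|_{1/2}^2+\int|W_se|&\lesssim sE,\label{e-W}\\
  \TV(u_s)&\lesssim sE/\lambda,\label{e-u}\\
  |De|(G)&\lesssim sE/\lambda+\lambda|G^s|/s^3 .\label{e-G}
\end{align}
Put $M=\lambda/s\ge2M_\lambda$ and $W^+=(U-2M)_+$. Use \eqref{e-trunc} with $\tau(e)=e_+$ and $\eta=\min\{1,(U/M-1)_+\}$. Where $\eta>0$ we have $U-M_\lambda\ge U/2$. Moreover $\lambda Y\le(\lambda/M)\|\nabla U\|\|e\|=sE$. With \eqref{e-absorb}, this gives $\int W^+e_+\le\int\eta Ue_+\lesssim sE$.

Now $W^+$ is a nondecreasing 1-Lipschitz function of $U$. So \eqref{e-dirichlet} gives $\int W^+e=\ip{\Lambda U}{W^+}\ge\|W^+\|_{1/2}^2$, that is,
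\[
  \|W^+\|_{1/2}^2+\int W^+e_-\le\int W^+e_+ .
\]
The same argument applies with all signs reversed, and \eqref{e-W} follows.

Since $|U|\le2\lambda/s+|W_s|$, the bounds \eqref{e-trunc} and \eqref{e-W} now give, for general $\eta$ and $\tau$,
\[
  \int\eta|D\tau(e)|\lesssim sE/\lambda+\int\bigl(\eta/s+|\nabla\eta|\bigr)|\tau(e)| .
\]
For \eqref{e-u}, take $\eta=1$ and $\tau(e)=u_s$, and use $\|u_s\|_{L^1}\le s^2E/\lambda$. For \eqref{e-G}, take $\tau(e)=e$ and $\eta=(1-\dist(\cdot,G)/s)_+$. The last integral is then $\lesssim(E|G^s|)^{1/2}/s$, which is the geometric mean of the two terms in \eqref{e-G}.

\emph{Step 3: fine and coarse scales.} Let $\Delta_r$, $r\in2^{\mathbb Z}$, be smooth Littlewood--Paley projections with multipliers supported in $\frac12\le r|\xi|\le2$. Then $E\asymp\sum_r\|\Delta_re\|^2$. We have $\|\Delta_rv\|_{L^1}\lesssim r\TV(v)$, and hence $\|\Delta_rv\|^2\lesssim r\|v\|_{L^\infty}\TV(v)$. Apply this to the layers $u_{2s}-u_s$, which are bounded by $\lambda/s^2$. Using \eqref{e-u} and summing a geometric series, we obtain, for powers of two $s\in[r_0,h]$,
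\begin{equation}\label{e-layers}
  \|\Delta_r(u_h-u_s)\|^2\lesssim\frac rsE,\qquad\text{while}\qquad\|e-u_h\|^2\le\frac{\lambda^2}{h^4}\lesssim\frac EK .
\end{equation}
Since $|e|\le1$, we have $u_{r_0}=0$. Therefore $\sum_{r\le r_0/K}\|\Delta_re\|^2\lesssim E/K$.

Next, \eqref{e-trunc} with $\eta=1$ and $\tau(e)=e$ gives $\|e\|_{-1/2}^2\lesssim(\lambda/h)\sqrt E+r_0E$. Therefore
\[
  \sum_{r\ge h/K^8}\|\Delta_re\|^2\lesssim\frac{K^8}h\|e\|_{-1/2}^2\lesssim K^9\sqrt{r_0E}+\frac{K^8r_0}hE\lesssim\frac EK .
\]
There remain $O(L)$ scales $r_0/K<r<h/K^8$. We show below that each of them satisfies
\begin{equation}\label{e-goal}
  \|\Delta_re\|^2\lesssim E/K .
\end{equation}
This gives $E\lesssim LE/K\lesssim E/L$, which is the desired contradiction for small $\eps$.

\emph{Step 4: three regions at an intermediate scale.} Fix such an $r$, and let $R=K^4r$ and $u=u_{Kr}$. Tile the plane with squares of side $r$. Call a square $Q$ \emph{rough} if $|D\xd|(3Q)>\lambda/r$, where $3Q$ is the concentric square of side $3r$. There are $O(r/\lambda)$ rough squares.

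Let $G_1$ be the $4R$-neighborhood of the union of $\partial\Omega$ and the rough squares. Then $|G_1|\lesssim R+R^2r/\lambda$. With $W=W_{r/K}$, write $\Delta_re=\Delta_r\Lambda(U-W)+\Delta_r\Lambda W$. The first term is $O(K\lambda/r^2)$ pointwise. So \eqref{e-W} gives
\[
  \|\Delta_re\|_{G_1}^2\lesssim\frac{K^2\lambda^2}{r^4}|G_1|+\frac1r\|W\|_{1/2}^2\lesssim K^{11}r_0+\frac EK\lesssim\frac EK .
\]
Let $G_2$ be the complement of $\Omega\cup G_1$. The decay of the kernel of $\Delta_r$ gives $\|\Delta_re\|_{G_2}\lesssim(r/R)\sqrt E$.

Let $G_3=\{|\Delta_ru|\le\lambda/(Kr)^2\}$. By \eqref{e-layers} and \eqref{e-u},
\[
  \|\Delta_re\|_{G_3}^2\lesssim\frac EK+\frac\lambda{(Kr)^2}\,r\TV(u)\lesssim\frac EK .
\]

\emph{Step 5: the remaining region.} Let $G$ be the complement of $G_1\cup G_2\cup G_3$, and let $J$ be the number of squares that meet $G$. We have
\[
  |\Delta_ru(z)|\lesssim\frac1r\int\bigl(1+|z-z'|/r\bigr)^{-3}\,d|Du|(z').
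\]
Sum this over one point of $G$ from each of the $J$ squares. The result is $J\lambda/(Kr)^2\lesssim\TV(u)/r$, so $J\lesssim K^3r^2E/\lambda^2$. Since $|G^{3R}|\lesssim JR^2$, the bound \eqref{e-G} for the set $G^{2R}$ with $s=K^3r$ gives
\begin{equation}\label{e-localtv}
  \mathcal V\equiv|D\xh|(G^{2R})\le4+|De|(G^{2R})\lesssim K^3rE/\lambda .
\end{equation}

Let $\chi=(1-\dist(\cdot,G)/R)_+$. Its support lies in $\Omega$, at distance at least $3R$ from $\partial\Omega$ and from the rough squares. Let $y$ be $(r,0)$ or $(0,r)$, and put
\[
  f=\delta_yU,\qquad w=\delta_y\xh=\Lambda f+\delta_y\xd,\qquad v=\chi^2w .
\]
We have $\|f\|\le r\sqrt E$. By the Sobolev--Poincar\'e inequality on the squares $3Q$,
\begin{equation}\label{e-quiet}
  \|\chi\,\delta_y\xd\|^2\lesssim\sum_{Q\text{ not rough}}|D\xd|(3Q)^2\lesssim\lambda/r\le E/K^2 .
\end{equation}
In particular $\|v\|\lesssim\sqrt E$.

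The values of $\xh+v$ and $\xh-v(\cdot-y)$ are convex combinations of values of $\xh$, and both functions lie in $\mathcal C$. By the product rule, their total variations add up to at most $2\TV(\xh)+2\int|w||\nabla\chi^2|$. Add the two corresponding inequalities \eqref{e-vi}, and use \eqref{e-holder} for $\delta_yZ$. This gives
\[
  \ip fv\lesssim\lambda\int|w||\nabla\chi^2|+\gamma\sqrt r\,\TV(v)+E/p .
\]
Here $\int|w||\nabla\chi^2|\lesssim(r/R)\mathcal V=K^{-4}\mathcal V$ and $\TV(v)\lesssim\mathcal V$. Also $\gamma\sqrt r\asymp\lambda(r/h)^{1/2}\le\lambda K^{-4}$. By \eqref{e-localtv} and \eqref{e-absorb}, $\ip fv\lesssim rE/K$. With \eqref{e-quiet}, it follows that $\ip{\Lambda f}{\chi^2f}\lesssim rE/K$. Formula \eqref{e-dirichlet} now yields
\[
  \|\chi f\|_{1/2}^2=\ip{\Lambda f}{\chi^2f}+c_*\iint\frac{(\chi(z)-\chi(z'))^2f(z)f(z')}{|z-z'|^3}\,dz\,dz'
  \lesssim\frac{rE}K+\frac{\|f\|^2}R\lesssim\frac{rE}K .
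\]

Let $f_1,f_2$ correspond to the two choices of $y$. On the annulus $\frac12\le r|\xi|\le2$, the sum $\sum_l|e^{ir\xi_l}-1|^2$ is bounded below. Hence $\Delta_re=r^{-1}(\Gamma_1f_1+\Gamma_2f_2)$, where the multiplier of $\Gamma_l$ is a fixed smooth function of $r\xi$ supported in this annulus. Such operators satisfy $\|\Gamma_lg\|\lesssim\sqrt r\,\|g\|_{1/2}$ and $\|\chi\Gamma_lg-\Gamma_l(\chi g)\|\lesssim(r/R)\|g\|$. Consequently
\[
  \|\Delta_re\|_G^2\le\|\chi\Delta_re\|^2\lesssim\sum_{l=1}^2\Bigl(\frac1r\|\chi f_l\|_{1/2}^2+\frac{\|f_l\|^2}{R^2}\Bigr)\lesssim\frac EK .
\]
Together with Step 4, this proves \eqref{e-goal}. Hence $E<K^{20}r_0\lesssim L^{40}\eps^{8/13}$. \qed

\end{document}
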